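# HIGHER-ORDER VARIATIONAL MODELS, NECESSARY CONDITIONS AND MULTIPLIER RULES IN ABSTRACT MATHEMATICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(x)$ subject to $g(x)\in B$, $x\in Q$, in Banach spaces. Furukawa and Yoshinaga gave a necessary condition of order $n$ for this problem in terms of variational sets and Neustadt derivatives. For data which have a Lipschitz derivative of order $s-1$, $1\le s\le n$, and suitable expansions along polynomial arcs, we prove a condition of order $n$ involving only $[n/s]$ directions. The case $s=1$ contains their theorem. For $s\ge2$ and $n\ge3$ the condition can exclude a point which passes their test at every order. The condition is best possible when $B$ is epi-Lipschitz and either $s=1$, or $s=2$ and $x$ ranges over a Hilbert space, or $x$ ranges over a finite-dimensional space: whenever it holds, some problem with the same expansions has a strict local minimum at the point. For $s=2$ and closed convex $B$ and $Q$ we obtain a multiplier rule of order $n$ which needs no interior point, constraint qualification or closed range. An application to nonlinear Tchebycheff approximation is given.

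## 1. Introduction

Higher-order necessary conditions are usually found by testing a candidate point along polynomial arcs. Hoffmann and Kornstaedt [11] described the admissible arcs by variational sets, and Furukawa and Yoshinaga [6] combined these sets with higher-order Neustadt derivatives. Further tangent sets were studied by Penot [19] and Gorokhovik [10]. Equality constraints have been treated at higher order under Hölder metric subregularity (Khanh and Tung [14]) and under $p$-regularity (see [2]).

At the second order sharper conditions are known, which use approximate multipliers [16], [12], [7], [8]. Gfrerer [7] showed that, in the nondegenerate case, his conditions are in a certain sense the best possible. Our aim is a theory of this precision at every order.

Let $X$ and $Y$ be real Banach spaces, $Q\subset X$ and $B\subset Y$. For a functional $f$ and a mapping $g$ into $Y$, the problem is

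$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in B,\ x\in Q. \tag{$\mathcal P$}$$

The main theorem of [6] assumes $\operatorname{int}B\ne\emptyset$, and its condition of order $n$ examines the points within $o(t^n)$ of an arc of degree $n$. If the derivative of order $s-1$ is Lipschitz, expansions of the derivatives along the arc control the much wider region within $o(t^{n/s})$ of it. This leads to a condition, valid for arbitrary $B$ and $Q$, in which the arcs have degree at most $[n/s]$ (Theorem 4.1).

For epi-Lipschitz $B$, in the three cases named in the abstract, we prove that no stronger conclusion can be drawn from these expansions. This does not say that the condition is sufficient for the given problem. If $\dim X<\infty$ and $s$ divides $n$, the expansions are determined by the Neustadt derivatives used in [6].

For $s=2$ and closed convex $B$ and $Q$ we remove the assumption $\operatorname{int}B\neq\emptyset$ and obtain a multiplier rule of every order (Theorem 5.1). For finitely many equations and inequalities, with $Q=X$, the multiplier can be taken to be a polynomial in the parameter of the arc. Finally we derive a criterion of every order for nonlinear Tchebycheff approximation with a closed convex parameter set.

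## 2. Higher-order Variational Sets, Derivatives and Models

Throughout, $x_0$ is a feasible point of $(\mathcal P)$, and $f,g$ are defined near $x_0$. We give $Z=R\times Y$ the maximum norm and put $\Phi=(f,g)$. The distance function of a set $S$ is $d_S$, with $d_\emptyset=+\infty$, and $R_-=(-\infty,0)$.

An *arc* is a polynomial $p(t)=x_0+tx_1+\dots+t^kx_k$ with coefficients in $X$. Always $t\downarrow0$. A term $o(t^n)$ in an inequality may depend on the arc, but never on the point $x$.

We recall the notions of [6]. The set $F(S;y_0,\dots,y_{n-1})$ consists of those $y_n$ which have a neighborhood $V$ such that $\sum_{i<n}t^iy_i+t^nV\subset S$ for all small $t$. The set $T(S;y_0,\dots,y_{n-1})$ consists of those $y_n$ for which $d_S(\sum_{i\le n}t_k^iy_i)=o(t_k^n)$ along some sequence $t_k\downarrow0$. The Neustadt derivatives $\Phi^{(i)}=\Phi^{(i)}(x_0,\dots,x_{i-1};x_i)$ are defined inductively by $\Phi^{(0)}=\Phi(x_0)$ and

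$$\Phi^{(i)}=\lim_{y\to x_i,\ t\downarrow0}t^{-i}\Big[\Phi\Big(\sum_{l<i}t^lx_l+t^iy\Big)-\sum_{l<i}t^l\Phi^{(l)}\Big].$$

If they exist for $i\le n$ and all directions, $\Phi$ is *$n$-times Neustadt differentiable* at $x_0$. We then write $J_p(t)=\sum_{i\le n}t^i\Phi^{(i)}$, the directions being the coefficients of $p$. For a locally Lipschitz mapping this property means just that $\Phi(p(t))$ has an expansion of order $n$ along every arc.

**THEOREM A** ([6, Theorem 5.2]). *Let $\operatorname{int}B\neq\emptyset$, and let $\Phi$ be $n$-times Neustadt differentiable at a local minimum solution $x_0$. Then, for all $x_1,\dots,x_{n-1}$, no $x_n$ satisfies*

$$f^{(n)}\in F(f(x_0)+R_-;f^{(0)},\dots,f^{(n-1)}),\quad g^{(n)}\in F(B;g^{(0)},\dots,g^{(n-1)}),\quad x_n\in T(Q;x_0,\dots,x_{n-1}). \tag{2.1}$$

From now on $1\le s\le n$ are integers and $m=[n/s]$ is the integer part of $n/s$.

**DEFINITION 2.1.** A mapping $\Phi$ from a neighborhood of $x_0$ into a Banach space is *of class $(n,s)$* if the following hold.

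(a) The Fréchet derivative $D^{s-1}\Phi$ exists and is Lipschitz near $x_0$ (here $D^0\Phi=\Phi$).

(b) For every arc $p$ and $0\le j<s$ there is a polynomial $A_j(t)$ of degree at most $n(s-j)/s$, with bounded $j$-linear mappings as coefficients, such that

$$\|D^j\Phi(p(t))-A_j(t)\|=o(t^{n(s-j)/s}).$$

The *variational model* of $\Phi$ along $p$ is

$$M_p(t,x)=\sum_{j<s}\frac1{j!}A_j(t)(x-p(t))^j .$$

Two mappings of class $(n,s)$ are *equivalent* if they have the same $A_j$ along every arc. A mapping equivalent to $0$ is *flat*.

The $A_j$ are unique, $A_0=J_p$, and the coefficients of $A_j$ are Neustadt derivatives of $D^j\Phi$ at $x_0$. Class $(n,1)$ means Lipschitz near $x_0$ and $n$-times Neustadt differentiable. A $C^n$ mapping is of class $(n,s)$ for every $s\le n$, because $n-j\ge n(s-j)/s$.

**LEMMA 2.1.** *Let $\Phi$ be of class $(n,s)$, and let $D^{s-1}\Phi$ be $\ell$-Lipschitz on a ball $U$ about $x_0$. Then for every arc $p$*

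$$\|\Phi(x)-M_p(t,x)\|\le(\ell+1)\|x-p(t)\|^s+o(t^n)\qquad\forall x\in U.$$

PROOF. Put $b=\|x-p(t)\|$ and $\tau=t^{n/s}$. The Taylor polynomial of degree $s-1$ at $p(t)$ differs from $\Phi(x)$ by at most $\ell b^s$. Replacing $D^j\Phi(p(t))$ by $A_j(t)$ costs $o(1)\tau^{s-j}b^j\le o(1)(\tau^s+b^s)$. □

**PROPOSITION 2.1.** *Let $\dim X<\infty$ and $n=sm$. If $\Phi$ satisfies (a) and is $n$-times Neustadt differentiable at $x_0$, then it is of class $(n,s)$. Two such mappings are equivalent if and only if they have the same Neustadt derivatives of orders $0,\dots,n$.*

PROOF. We have $A_0=J_p$. It suffices to construct $A_j$, $1\le j<s$, from the Neustadt derivatives. For $v\in X$ put $p_v(t)=p(t)+t^mv$ and

$$P_t(v)=\sum_{i<s}\frac{t^{mi}}{i!}D^i\Phi(p(t))v^i.$$

For fixed $v$, Taylor's formula gives

$$\|P_t(v)-J_{p_v}(t)\|\le\ell\|v\|^st^n+o(t^n). \tag{2.2}$$

By Lagrange interpolation there are finitely many points $v_i$ and real $j$-linear forms $c_i$ such that $D^jP(0)=\sum_ic_i(\cdot)P(v_i)$ for every $Z$-valued polynomial $P$ on $X$ of degree less than $s$. Apply this to $P(v)=P_t(\varepsilon v)$, where $\varepsilon>0$. By (2.2) the polynomial $R_\varepsilon(t)=\varepsilon^{-j}\sum_ic_i(\cdot)J_{p_{\varepsilon v_i}}(t)$, of degree at most $n$, satisfies

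$$\limsup_{t\downarrow0}t^{-n}\|t^{mj}D^j\Phi(p(t))-R_\varepsilon(t)\|\le c\,\varepsilon^{s-j},$$

with $c$ independent of $\varepsilon$. Hence the coefficients of $R_\varepsilon$ of degree less than $n$ do not depend on $\varepsilon$, and that of $t^n$ is Cauchy as $\varepsilon\downarrow0$. The limit polynomial $R_0$ satisfies $t^{mj}D^j\Phi(p(t))=R_0(t)+o(t^n)$. Since $D^j\Phi$ is locally bounded, $R_0$ is divisible by $t^{mj}$, and we take $A_j=t^{-mj}R_0$. □

## 3. Construction of Flat Functionals

The converse statements of this paper use the hypothesis

(H) *$s=1$; or $s=2$ and $X$ is a Hilbert space; or $\dim X<\infty$.*

We need two known regularizations.

*Lasry and Lions* [15]. If $u$ is bounded and uniformly continuous on a Hilbert space, then

$$v(x)=\sup_z\inf_y\,[\,u(y)+\|z-y\|^2-2\|z-x\|^2\,] \tag{3.1}$$

has a Lipschitz derivative.

*Regularized distance* [20, Chapter VI, §2]. For a nonempty closed set $G$ in a Euclidean space there is a $C^\infty$ function $\Delta$ on its complement such that $c_1d_G\le\Delta\le c_2d_G$, with $c_1>0$, and $\|D^j\Delta\|\le c_j'\,d_G^{1-j}$ for every $j$.

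**PROPOSITION 3.1.** *Assume* (H). *Let $x_0\in S\subset X$, and let $h:S\to[0,\infty)$ be bounded. Suppose that there is $K$ such that, for every arc $p$ of degree at most $m$,*

$$h(x)\le K\|x-p(t)\|^s+o(t^n)\qquad\forall x\in S. \tag{3.2}$$

*Then there is a flat functional $\rho\ge0$ of class $(n,s)$ with $\rho>h$ on $S\setminus\{x_0\}$.*

PROOF. Define

$$w(y)=\sup_{x\in S}\big(h(x)^{1/s}-K^{1/s}\|x-y\|\big)_++\min\{1,\|y-x_0\|^{n+1}\}.$$

This function is bounded and Lipschitz, with constant $L$ say, and $w^s>h$ on $S\setminus\{x_0\}$. By (3.2) and the subadditivity of the $s$-th root, $w(p(t))=o(t^{n/s})$ for arcs of degree at most $m$. Since $m+1>n/s$ and $w$ is Lipschitz, the same holds for every arc. It therefore suffices to find $\rho$ with $D^{s-1}\rho$ Lipschitz and

$$\rho\ge w^s,\qquad\|D^j\rho\|\le c\,w^{s-j}\quad(0\le j<s). \tag{3.3}$$

*Case 1: $s=1$.* Take $\rho=w$.

*Case 2: $s=2$ and $X$ is a Hilbert space.* Use (3.1) with $u=w^2$. The choice $y=x$ gives $v\le w^2$. The choice $z=x$, together with $w(x)\le w(y)+L\|x-y\|$, gives $v\ge w^2/(1+L^2)$. Put $\rho=(1+L^2)v$. A nonnegative function with an $\ell'$-Lipschitz derivative satisfies $\|D\rho\|^2\le2\ell'\rho$, so (3.3) follows.

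*Case 3: $\dim X<\infty$.* We may suppose that the norm is Euclidean and $s\ge2$. Let $G\subset X\times R$ be the graph of $w$. Then $w(x)(1+L^2)^{-1/2}\le d_G(x,0)\le w(x)$. Put $\rho(x)=c_0\Delta(x,0)^s$ where $w(x)>0$, and $\rho(x)=0$ elsewhere. For large $c_0$, the estimates (3.3) hold on $\{w>0\}$, and $D^s\rho$ is bounded there.

At a zero $y$ of $w$ we have $w(x)\le L\|x-y\|$. Induction on $j$ then shows that $D^j\rho(y)$ exists and vanishes for $j<s$. Finally, $D^{s-1}\rho$ is Lipschitz. On a segment containing no zero of $w$, this follows from the bound on $D^s\rho$. If a segment $[x,x']$ contains a zero $y$, then

$$\|D^{s-1}\rho(x)\|+\|D^{s-1}\rho(x')\|\le cL(\|x-y\|+\|y-x'\|)=cL\|x-x'\|.\qquad\square$$

## 4. Higher-order Necessary Optimality Conditions

Let $\Phi$ be of class $(n,s)$. Write $M_p=(M_p^f,M_p^g)$, and let $E$ be the closed unit ball of $Y$.

**DEFINITION 4.1.** Condition $(N_{n,s})$ holds if there are $K>0$ and a neighborhood $U$ of $x_0$ with the following property. For every arc $p$ of degree at most $m$ and every $c>0$, the system of $x$

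$$M_p^f(t,x)+r\le f(x_0),\qquad M_p^g(t,x)+rE\subset B,\qquad x\in Q\cap U, \tag{4.1}$$

where $r=ct^n+K\|x-p(t)\|^s$, is inconsistent for all sufficiently small $t>0$.

The constant $K$ is the same for all arcs, and the condition depends only on the equivalence class of $\Phi$. For the proofs put

$$\delta(a,y)=\min\{(f(x_0)-a)_+,\ d_{Y\setminus B}(y)\}.$$

This is the distance to the complement of $(f(x_0)+R_-)\times B$, so it is 1-Lipschitz. The first two relations in (4.1) imply $\delta(M_p(t,x))\ge r$, and they follow from $\delta(M_p(t,x))>r$. Thus $(N_{n,s})$ says that $\delta(M_p(t,x))\le K\|x-p(t)\|^s+o(t^n)$ on $Q\cap U$. By Lemma 2.1 it is equivalent, with other $K$ and $U$, to

$$\delta(\Phi(x))\le K\|x-p(t)\|^s+o(t^n)\qquad\forall x\in Q\cap U \tag{4.2}$$

for all arcs of degree at most $m$.

The set $B$ is *epi-Lipschitz* at $g(x_0)$ if there are $e\in Y$, $\tau_0>0$ and a neighborhood $V$ of $g(x_0)$ such that

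$$y-\tau e+\tau E\subset B\qquad\forall y\in B\cap V,\ \ 0\le\tau\le\tau_0. \tag{4.3}$$

Every convex set with nonempty interior has this property.

**THEOREM 4.1** (Higher-order necessary condition). *Let $\Phi$ be of class $(n,s)$, and let $Q$ be arbitrary.*

(i) *For arbitrary $B$, if $x_0$ is a local minimum solution of $(\mathcal P)$, then $(N_{n,s})$ holds.*

(ii) *Assume* (H), *and let $B$ be epi-Lipschitz at $g(x_0)$. If $(N_{n,s})$ holds, then there is a mapping $(\tilde f,\tilde g)$ of class $(n,s)$, equivalent to $\Phi$, such that $x_0$ is a strict local minimum solution of the problem with data $\tilde f,\tilde g,B,Q$.*

PROOF. (i) We have $\delta(\Phi(x))=0$ for all $x\in Q$ near $x_0$, so (4.2) holds.

(ii) Shrink $U$ so that $\Phi$ is bounded on it. Apply Proposition 3.1 to $h=\delta\circ\Phi$ on $S=Q\cap U$, and put

$$\tilde f=f+\rho,\qquad\tilde g=g+\rho e,$$

with $e$ from (4.3). This pair is equivalent to $\Phi$. Let $x\in S\setminus\{x_0\}$ be so near $x_0$ that $\rho(x)\le\tau_0$ and $\tilde g(x)\in V$. Suppose that $\tilde f(x)\le f(x_0)$ and $\tilde g(x)\in B$. Then $f(x)+\rho(x)\le f(x_0)$, and (4.3) gives $g(x)+\rho(x)E\subset B$. Hence $h(x)\ge\rho(x)$, a contradiction. □

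Combining the theorem with Proposition 2.1, we get a statement about Neustadt derivatives alone.

**COROLLARY 4.1.** *Let $\dim X<\infty$ and $n=sm$, and let $B$ be epi-Lipschitz at $g(x_0)$. Consider the mappings which are $n$-times Neustadt differentiable at $x_0$ and have a Lipschitz derivative of order $s-1$ near $x_0$. Such a mapping satisfies $(N_{n,s})$ if and only if its Neustadt derivatives of orders $0,\dots,n$ are those of a mapping of the same kind for which $x_0$ is a local minimum solution.*

**PROPOSITION 4.1.** (i) *$(N_{n,s})$ implies that (2.1) is inconsistent.*

(ii) *Theorem A, without any Lipschitz assumption, follows from Theorem 4.1* (i) *with $s=1$.*

PROOF. (i) Let $x_1,\dots,x_n$ satisfy (2.1), and put $q(t)=\sum_{i\le n}t^ix_i$. Then $\delta(J_q(t))\ge ct^n$ for some $c>0$ and all small $t$. There are also points $y_k=q(t_k)+o(t_k^n)$ in $Q$ with $t_k\downarrow0$. Hence $\delta(\Phi(y_k))\ge(c-o(1))t_k^n$. If $p$ is the truncation of $q$ to degree $m$, then $\|y_k-p(t_k)\|^s=o(t_k^n)$. This contradicts (4.2).

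(ii) Replace $X$ by $X\times Z$, $Q$ by the graph of $\Phi$ over $Q$, and $\Phi$ by the linear mapping $(x,z)\mapsto z$. Then $(x_0,\Phi(x_0))$ is a local minimum solution of the new problem. With $q$ and $y_k$ as above,

$$(y_k,\Phi(y_k))=(q(t_k),J_q(t_k))+o(t_k^n).$$

So a solution of (2.1) gives the solution $(x_i,\Phi^{(i)})_{1\le i\le n}$ of the corresponding new system. Theorem 4.1 (i) and part (i) exclude this. □

**REMARK 4.1.** Without some regularity of $\Phi$, little can be added to Theorem A. Suppose that, for every $i\le n$ and every arc,

$$\delta\Big(\sum_{l\le i}t_k^l\Phi^{(l)}\Big)=o(t_k^i)\quad\text{whenever}\quad t_k\downarrow0,\ \ d_Q(p(t_k))=o(t_k^i).$$

This differs from the conclusions of Theorem A only in that the sets $F$ are tested along the sequence $t_k$. For each $x\in Q\setminus\{x_0\}$, move $\Phi(x)$ out of $(f(x_0)+R_-)\times B$ by a distance at most $\delta(\Phi(x))+\|x-x_0\|^{n+1}$. The new mapping, possibly discontinuous, has the same Neustadt derivatives up to order $n$, and $x_0$ is a local minimum solution for it.

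We next show that the improvement is strict. Let $n\ge3$ and $1\le\alpha\le n$. Take $X=R^2$, $x=(\xi,\eta)$, $x_0=0$ and $Q=\{\xi\ge0\}$. Let $B$ be the cone of nonpositive functions in $Y=C([0,1]\times\{-1,1\})$. With $a=n2^{n-2}$, put

$$f(x)=-\xi^n,\qquad g(x)(\tau,\theta)=\theta\tau^{n-\alpha}(\eta-\tau^\alpha)-2a(\xi-\tau)^2-\tfrac12\xi^n. \tag{4.4}$$

These are polynomial mappings of $x$, and the origin is feasible.

**PROPOSITION 4.2.** *For the problem (4.4) and $1\le s\le n$ the following hold.*

(i) *If $\alpha>n/s$, then $(N_{n,s})$ fails.*

(ii) *If $\alpha\le n/s$ and $\alpha$ is irrational, then $(N_{n',s})$ holds for every $n'\ge s$.*

(iii) *If $\alpha=m$, then (4.2) holds, with one $K$, for all arcs of degree less than $m$. For the arc $(t,t^m)$ it fails for every $K$ and $U$.*

PROOF. Let $U=[-1,1]^2$, and note that $d_{Y\setminus B}(y)=(-\max y)_+$. Let $x\in Q\cap U$ with $\max g(x)<0$. The choice $\tau=\xi$ shows that $-\max g(x)\le\xi^n/2$ and that $x$ lies in

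$$H=\{0<\xi\le1,\ |\eta-\xi^\alpha|\le\xi^\alpha/2\}.$$

On the other hand, with $u=|\xi-\tau|\le1$,

$$\tau^{n-\alpha}|\xi^\alpha-\tau^\alpha|\le n(\xi+u)^{n-1}u\le a\xi^{n-1}u+au^2 .$$

Hence $\max g(\xi,\xi^\alpha)\le a\xi^{2n-2}/4-\xi^n/2$. Since $n\ge3$, we obtain

$$\delta(\Phi(\xi,\xi^\alpha))\ge\xi^n/4\qquad\text{for small }\xi>0. \tag{4.5}$$

Taking $x=(t,t^\alpha)$ and $p(t)=(t,0)$ proves (i). The last assertion of (iii) also follows from (4.5).

Call an arc $p=(p_1,p_2)$ *adapted* if $p_1$ and $p_2$ are nonzero polynomials whose orders at $0$ satisfy $\operatorname{ord}p_2=\alpha\operatorname{ord}p_1$. If $p$ is not adapted, then for small $t$

$$\|x-p(t)\|\ge\xi^\alpha/4\qquad\forall x\in H. \tag{4.6}$$

Otherwise there would be $t_k\downarrow0$ and $\xi_k>0$ with $p_1(t_k)/\xi_k\in[\frac34,\frac54]$ and $p_2(t_k)/\xi_k^\alpha\in[\frac14,\frac74]$, and $p$ would be adapted.

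If $s\alpha\le n$, then (4.6) gives $\delta(\Phi(x))\le4^s\|x-p(t)\|^s$ on $Q\cap U$. No arc is adapted when $\alpha$ is irrational, and no arc of degree less than $m$ is adapted when $\alpha=m$. This proves (ii) and the rest of (iii). □

For $2\le s\le n$ choose an irrational $\alpha$ between $n/s$ and $n/(s-1)$. Then $(N_{n,s})$ excludes the origin, while the conditions with $s-1$, and Theorem A, are satisfied at every order.

Reversing the sign of the last term of $g$ makes the origin a local minimum solution, as the choice $\tau=\xi$ shows. So no necessary condition using only Fréchet derivatives of order less than $n$ at the origin can exclude it. Part (iii) shows that the number $[n/s]$ of directions cannot be lowered.

**REMARK 4.2.** For $s=1$ the term $K\|x-p(t)\|$ plays the role of Clarke's exact penalty [4]. Optimality conditions in which the order is tied to the smoothness, corresponding to $s=n$, were studied by Luc [18]. Part (i) of Theorem 4.1 is elementary once the model is available. The point of the theorem is that, under the assumptions of (ii), this condition exhausts the information in the expansions.

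## 5. Higher-order Multiplier Rules

In this section $s=2$, $n\ge2$ and $m=[n/2]$. The sets $B$ and $Q$ are closed and convex, and $B$ may have empty interior. Put $C=(-\infty,f(x_0)]\times B$, and let $\sigma_S$ denote the support function of a set $S$. The model $M_p(t,x)=A_0(t)+A_1(t)(x-p(t))$ is now affine in $x$.

**DEFINITION 5.1.** Condition $(M_n)$ holds if there is $K>0$ such that, for every arc $p$ of degree at most $m$ and all small $t>0$, there are $\mu_t\in Z^*$ with $\|\mu_t\|=1$ and

$$\langle\mu_t,M_p(t,x)\rangle-\sigma_C(\mu_t)+K\|x-p(t)\|^2\ge-o(t^n)\qquad\forall x\in Q. \tag{5.1}$$

For $Q=X$, minimizing over $x$ turns (5.1) into

$$\langle\mu_t,A_0(t)\rangle-\sigma_C(\mu_t)\ge\frac1{4K}\|A_1(t)^*\mu_t\|^2-o(t^n). \tag{5.2}$$

Thus the value of the Lagrangian dominates the square of its gradient.

Condition $(M_n)$ implies $(N_{n,2})$. Indeed, a solution of (4.1) satisfies $\langle\mu_t,M_p(t,x)\rangle+r\le\sigma_C(\mu_t)$, and (5.1) then gives $ct^n\le o(t^n)$.

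A feasible point $y$ is *abnormal* if some $\lambda\in Y^*\setminus\{0\}$ satisfies

$$\langle\lambda,g(y)+Dg(y)(x-y)\rangle\ge\sigma_B(\lambda)\qquad\forall x\in Q.$$

Otherwise it is *normal*. For a differentiable mapping $\Psi$ we write $\Psi_y(x)=\Psi(y)+D\Psi(y)(x-y)$.

**LEMMA 5.1.** *Let $\Psi$, with values in a Banach space, have an $\ell$-Lipschitz derivative ($\ell>0$) on the closed ball $U$ of radius $3r$ about $x_0$. Let $\Gamma$ be a closed convex set with $d_\Gamma(\Psi(x_0))\le\ell r^2$. Suppose that for each $y\in Q\cap U$ with $\Psi(y)\in\Gamma$ there is $\nu\ne0$ such that $\langle\nu,\Psi_y(x)\rangle\ge\sigma_\Gamma(\nu)$ for all $x\in Q$. Then, whenever $\|z-x_0\|\le r$ and $\varepsilon>0$, there is $\mu$ with $\|\mu\|=1$ and*

$$\langle\mu,\Psi_z(x)\rangle-\sigma_\Gamma(\mu)+2\ell\|x-z\|^2\ge-\varepsilon\qquad\forall x\in Q.$$

PROOF. Put $\theta(x)=d_\Gamma(\Psi(x))+\ell\|x-z\|^2$ and let $\gamma>0$. By Ekeland's principle [5] there is $y\in Q\cap U$ which satisfies $\theta(y)\le\theta(x_0)\le2\ell r^2$ and minimizes $\theta+\gamma\|\cdot-y\|$ on $Q\cap U$. Hence $a:=\|y-z\|\le\sqrt2\,r$, and $y$ is interior to $U$.

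The continuous convex function

$$x\mapsto d_\Gamma(\Psi_y(x))+\ell\|x-z\|^2+\gamma\|x-y\|$$

differs from $\theta+\gamma\|\cdot-y\|$ by $O(\|x-y\|^2)$. By convexity it therefore attains its minimum over $Q$ at $y$. The sum and chain rules of convex analysis give $\mu\in\partial d_\Gamma(\Psi(y))$ such that, with $b=\|x-z\|$,

$$\langle\mu,D\Psi(y)(x-y)\rangle+\ell b^2+\gamma\|x-y\|\ge\ell a^2\qquad\forall x\in Q.$$

Such a subgradient satisfies $\|\mu\|\le1$ and $\langle\mu,\Psi(y)\rangle-\sigma_\Gamma(\mu)=d_\Gamma(\Psi(y))\ge0$. Moreover $\|\mu\|=1$ if $\Psi(y)\notin\Gamma$. Consequently

$$\langle\mu,\Psi_y(x)\rangle-\sigma_\Gamma(\mu)\ge\ell a^2-\ell b^2-\gamma(a+b)\qquad\forall x\in Q. \tag{5.3}$$

If $\|\mu\|<1$, then $\Psi(y)\in\Gamma$, and we add to $\mu$ a positive multiple of $\nu$ so that the norm becomes $1$. This preserves (5.3), since $\sigma_\Gamma$ is sublinear.

Finally,

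$$\Psi_z(x)-\Psi_y(x)=[\Psi(z)-\Psi_y(z)]+(D\Psi(z)-D\Psi(y))(x-z)$$

has norm at most $\ell a^2/2+\ell ab\le\ell a^2+\ell b^2/2$. So (5.3) yields

$$\langle\mu,\Psi_z(x)\rangle-\sigma_\Gamma(\mu)\ge-\tfrac32\ell b^2-\gamma a-\gamma b\ge-2\ell b^2-2\gamma r-\frac{\gamma^2}{2\ell}.$$

It remains to take $\gamma$ small. □

**THEOREM 5.1** (Higher-order multiplier rule). *Let $B$ and $Q$ be closed and convex, and let $\Phi$ be of class $(n,2)$.*

(i) *If $x_0$ is a local minimum solution, then $(M_n)$ holds. It is even enough that $f(y)\ge f(x_0)$ at all normal feasible points $y$ near $x_0$.*

(ii) *Let $X$ be a Hilbert space, and suppose that*

$$G=g(x_0)+Dg(x_0)(Q-x_0)-B$$

*has an interior point. If $(M_n)$ holds, then $x_0$ is a strict local minimum solution for some mapping of class $(n,2)$ equivalent to $\Phi$.*

The assumption on $G$ holds if $\operatorname{int}B\neq\emptyset$, and also under Robinson's condition $0\in\operatorname{int}G$.

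PROOF. (i) For small $t$ apply Lemma 5.1, on a fixed small ball, with

$$\Psi=\Phi,\qquad z=p(t),\qquad\varepsilon=t^{n+1},\qquad\Gamma=(-\infty,f(x_0)-\varepsilon]\times B.$$

A point $y\in Q\cap U$ with $\Phi(y)\in\Gamma$ is feasible and has $f(y)<f(x_0)$. It is therefore abnormal, and $\nu=(0,\lambda)$ serves in the lemma. For the resulting $\mu$ we have $\sigma_C(\mu)\le\sigma_\Gamma(\mu)+\varepsilon$. Also

$$\|\Phi_z(x)-M_p(t,x)\|\le o(t^n)+o(t^{n/2})\|x-z\|\le o(t^n)+\|x-z\|^2\qquad\forall x\in X.$$

Hence (5.1) holds with $K=2\ell+1$.

(ii) Let $Q_j=\{x\in Q\mid\|x-x_0\|\le j\}$. By Baire's theorem, for some $j$ the closure of $g(x_0)+Dg(x_0)(Q_j-x_0)-B$ has an interior point. Since $Df(x_0)$ is bounded on $Q_j-x_0$, the closure of $W=\Phi_{x_0}(Q_j)-C$ contains a ball. Let $e$ be its center and $r>0$ its radius. For any arc and its multipliers we get

$$\langle\mu_t,e\rangle-r\ge\inf_{w\in W}\langle\mu_t,w\rangle. \tag{5.4}$$

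Fix $\theta\in(0,1]$ with $K\theta j^2\le r/4$, and put $\beta_t=\langle\mu_t,\Phi(x_0)\rangle-\sigma_C(\mu_t)\le0$. Insert $x_0+\theta(x-x_0)$, $x\in Q_j$, in (5.1). Since $A_0(t)\to\Phi(x_0)$ and $A_1(t)\to D\Phi(x_0)$,

$$\beta_t+\theta\langle\mu_t,D\Phi(x_0)(x-x_0)\rangle\ge-K\theta^2j^2-o(1)$$

uniformly on $Q_j$. As $\beta_t\le\theta\beta_t$, the infimum in (5.4) is at least $-r/4-o(1)$. Thus $\langle\mu_t,e\rangle\ge r/2$ for small $t$. Here $e$ and $r$ do not depend on the arc.

Let $U$ be as in Lemma 2.1. For $x\in Q\cap U$ let $h(x)$ be the supremum of the $\tau\in[0,1]$ with $\Phi(x)+\tau e\in C$, and put $h(x)=0$ if there is none. For each such $\tau$, Lemma 2.1 and (5.1) give

$$\tau r/2\le\sigma_C(\mu_t)-\langle\mu_t,\Phi(x)\rangle\le(K+\ell+1)\|x-p(t)\|^2+o(t^n).$$

So Proposition 3.1 applies to $h$. The mapping $\Phi+\rho e$ is equivalent to $\Phi$. For $x\in Q\setminus\{x_0\}$ near $x_0$ we have $h(x)<\rho(x)\le1$, and hence $\Phi(x)+\rho(x)e\notin C$. □

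**REMARK 5.1.** The closest earlier results are those of Gfrerer [7], [8], in the line of [16] and [12]. For $n=2$, Theorem 5.1 is a variant of them, and our contribution concerns $n\ge3$. The inequality (5.2) is a constrained form of Glaeser's inequality for nonnegative functions [9]. The same quadratic relation between value and derivative underlies Kantorovich's theorem and Tougeron's implicit function theorem [21]. That $m$ directions serve up to order $2m+1$ resembles Wigner's rule in perturbation theory.

For the rest of this section let $Q=X$, let $Y=R^k$ with the maximum norm, and let

$$B=\{y\mid y_i\le0\ (i\in I),\ y_i=0\ (i\notin I)\}. \tag{5.5}$$

Call $\mu=(\mu^0,\dots,\mu^k)$ *admissible* if $\mu^i\ge0$ for $i\in\{0\}\cup I$. Then $\sigma_C(\mu)=\mu^0f(x_0)$, and $\sigma_C(\mu)=+\infty$ for all other $\mu$. The admissible vectors of norm $1$ form a finite union $P$ of simplices.

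**COROLLARY 5.1.** *Let $X$ be any Banach space, $Q=X$, and $B$ as in (5.5). Let $\Phi$ be of class $(n,2)$. Then $(M_n)$ holds if and only if there is $\kappa>0$ with the following property. For every arc of degree at most $m$ there is a polynomial $\mu(t)$ of degree at most $n$, admissible for small $t>0$, such that $\|\mu(0)\|=1$ and*

$$\langle\mu(t),A_0(t)\rangle-\mu^0(t)f(x_0)\ge\kappa\|A_1(t)^*\mu(t)\|^2-o(t^n). \tag{5.6}$$

*In particular, this holds at every local minimum solution.*

PROOF. Dividing by $\|\mu(t)\|$ shows that (5.6) implies (5.2).

Conversely, fix an arc. All the functionals $A_1(t)^*\mu$ lie in one subspace of $X^*$, of dimension at most $d=(m+1)(k+1)$. This subspace has a Euclidean norm with $|\cdot|\le\|\cdot\|\le d\,|\cdot|$. The function

$$q_t(\mu)=\langle\mu,A_0(t)\rangle-\mu^0f(x_0)-|A_1(t)^*\mu|^2/(4K)$$

is concave and quadratic in $\mu$, with coefficients polynomial in $t$. By (5.2), $\max_Pq_t\ge-o(t^n)$.

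For each $t$ take a simplex of $P$ containing a maximizer, and an extreme point of the set of maximizers in it. This point lies in the relative interior of a face, and it is the unique maximizer of $q_t$ on the affine hull of that face. By Cramer's rule it is the value at $t$ of one of finitely many rational functions, at most one for each face.

A rational function has constant sign for small $t>0$. Hence a single one of these functions lies in $P$ and maximizes $q_t$ for all small $t$. Being bounded, it is analytic at $0$. Its Taylor polynomial of degree $n$ is still admissible for small $t$, since each truncated component is zero or keeps its leading term. This polynomial satisfies (5.6) with $\kappa=1/(4Kd^2)$. □

If the left side of (5.6) is at most $O(t^r)$ with $r\le n$, the coefficients of $A_1(t)^*\mu(t)$ of degree less than $r/2$ must vanish. The first of these equations is the Fritz John equation. The second is of the kind introduced by Avakov [1] for abnormal problems.

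For example, minimize $-\xi$ subject to $\eta^2-\xi^3=0$, and take $x_0=0$. Theorem A does not apply. For $n=6$ and $p(t)=(t^2,t^3)$, (5.6) reads

$$-t^2\mu^0\ge\kappa\big((\mu^0)^2+4t^6(\mu^1)^2\big)-o(t^6).$$

This forces $\mu(0)=0$, so the origin is excluded.

For analytic data we can say exactly what the rule detects, with no assumption on $G$. Here the normal points are the feasible points satisfying the Mangasarian–Fromovitz condition.

**COROLLARY 5.2.** *Let $Q=X=R^N$, let $B$ be as in (5.5), and let $f$ and $g$ be analytic. Then $(M_n)$ holds for all $n\ge2$ if and only if $f(y)\ge f(x_0)$ at all normal feasible points $y$ near $x_0$.*

PROOF. The "if" part is Theorem 5.1 (i). Suppose that normal feasible points with $f(y)<f(x_0)$ accumulate at $x_0$. They are described by a semialgebraic condition on $(f,g,Dg)(y)$, so they form a semianalytic set. The curve selection lemma [17] gives an analytic curve $\gamma$ with $\gamma(0)=x_0$ which lies in this set for small $t>0$. For $\mu\in P$ put

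$$u(t,\mu)=\mu^0f(x_0)-\langle\mu,\Phi(\gamma(t))\rangle,\qquad v(t,\mu)=\|D\Phi(\gamma(t))^*\mu\|^2 .$$

Both are nonnegative. They cannot both vanish for $t>0$, since then $\mu^0=0$ and $\gamma(t)$ would be abnormal. Thus $\min_P(u+v)$ is a continuous subanalytic function of $t$, positive for $t>0$. By Łojasiewicz's inequality [3] it is at least $t^\nu$ for some integer $\nu\ge1$ and all small $t$.

Take $n=2\nu$, and let $p$ be the Taylor polynomial of $\gamma$ of degree $\nu$. Then $A_0(t)=\Phi(\gamma(t))+o(t^\nu)$ and $A_1(t)=D\Phi(\gamma(t))+o(t^\nu)$. So (5.2) would give $u(t,\mu_t)+v(t,\mu_t)/(4K)\le o(t^\nu)$, which is impossible. □

## 6. Nonlinear Tchebycheff Approximation

Let $\Omega$ be a compact metric space and $b\in C(\Omega)$. Let $Q\subset X$ be closed and convex, and let $\phi$ be a $C(\Omega)$-valued mapping of class $(n,2)$ at $x_0\in Q$, with model $M_p$. Consider

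$$\text{minimize }\|\phi(x)-b\|\quad\text{subject to}\quad x\in Q, \tag{6.1}$$

and suppose that $r_0=\|\phi(x_0)-b\|>0$.

**THEOREM 6.1.** (i) *Let $x_0$ be a local minimum solution of (6.1). Then there is $K>0$ such that, for every arc $p$ of degree at most $[n/2]$, there are signed measures $\mu_t$ on $\Omega$ with $\|\mu_t\|\le1$ and*

$$\int_\Omega(M_p(t,x)-b)\,d\mu_t+K\|x-p(t)\|^2\ge r_0-o(t^n)\qquad\forall x\in Q. \tag{6.2}$$

*If $\dim X=N$, each $\mu_t$ can be chosen with support in at most $N+1$ points.*

(ii) *Conversely, let $X$ be a Hilbert space, and suppose that such $K$ and $\mu_t$ exist. Then $x_0$ is a strict local minimum solution of (6.1) for some mapping of class $(n,2)$ equivalent to $\phi$.*

PROOF. (i) Apply Lemma 5.1 with $\Psi=\phi-b$, $z=p(t)$ and $\varepsilon=t^{n+1}$, taking for $\Gamma$ the closed ball of radius $r_0-\varepsilon$ about $0$. No point of $Q$ near $x_0$ is mapped into $\Gamma$, and $\sigma_\Gamma(\mu)=r_0-\varepsilon$ when $\|\mu\|=1$. Passing to the model as in Theorem 5.1 (i) gives (6.2).

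If $\dim X=N$, the left side of (6.2) depends on $\mu_t$ only through the vector

$$\Big(\int(A_0(t)-b)\,d\mu_t,\ A_1(t)^*\mu_t\Big)\in R^{N+1}.$$

As the measure runs over the unit ball, this vector fills the convex hull of the compact set of vectors given by the Dirac measures and their negatives. Increase the first coordinate until the boundary of the hull is reached; this preserves (6.2). A boundary point lies in a supporting hyperplane. By Carathéodory's theorem it is a convex combination of at most $N+1$ of those vectors.

(ii) Put $h(x)=(r_0-\|\phi(x)-b\|)_+$. By (6.2) and Lemma 2.1,

$$h(x)\le(K+\ell+1)\|x-p(t)\|^2+o(t^n)\qquad\forall x\in Q\cap U. \tag{6.3}$$

Take $\rho$ from Proposition 3.1, and put $\tilde\phi=\phi+(2/r_0)\rho\cdot(\phi-b)$. By the product rule the added term is flat. For $x\in Q\setminus\{x_0\}$ so near $x_0$ that $\|\phi(x)-b\|\ge r_0/2$, we have

$$\|\tilde\phi(x)-b\|\ge\|\phi(x)-b\|+\rho(x)>r_0.\qquad\square$$

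**REMARK 6.1.** The second-order criterion of [6, Theorem 7.2] applies only to directions satisfying a regularity condition (D) on the extremal points. At the second order, Kawasaki [13] dispensed with conditions of this kind by means of an envelope term. Theorem 6.1 needs no such condition at any order.

It also detects more than Theorem A. Take $g$ and $Q$ from (4.4), with an irrational $\alpha\in(n/2,n)$. Put $b=0$ and $\phi=1+\varepsilon g$ with $\varepsilon>0$ small. Near the origin $\|\phi(x)\|=1+\varepsilon\max g(x)$, and $r_0=1$. By (4.5), the inequality (6.3) fails for $p(t)=(t,0)$ and $x=(t,t^\alpha)$. Hence Theorem 6.1 excludes the origin.

In [6] the problem is rewritten as the minimization of $r$ subject to $\|\phi(x)/r\|\le1$. For that problem the function $\delta\circ\Phi$ at $(x,r)$ is at most $(1-\|\phi(x)\|)_+$. This vanishes outside $H$ and is at most $\varepsilon\xi^n$ on $H$. By (4.6), the conditions with $s=1$ hold at every order, and so does the conclusion of Theorem A.
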